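# On the Hardness of Power Flow and Optimal Power Flow in One-Line Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gan, Li, Topcu and Low consider four properties of a feeder: no reverse real power flow, no reverse reactive power flow, a non-decreasing $r/x$ ratio, and a non-increasing $r/x$ ratio. Without voltage upper bounds, four of the six pairs of these properties make the convex relaxation of optimal power flow exact. We prove that under each of the other two pairs, feasibility with fixed loads and voltage lower bounds is NP-hard, even on a feeder without laterals. If both kinds of reverse flow are allowed, no inequality constraint is needed. It is then NP-hard to tell whether the power flow equations of such a feeder have a nearly flat solution or no solution at all, even if $r/x$ is monotone and arbitrarily close to uniform. The reductions are from PARTITION, so the hardness is in the weak sense, and they use impedances and loads of widely different sizes.

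## I. INTRODUCTION

In tree networks, the optimal power flow (OPF) problem can often be solved through a second-order-cone relaxation (SOCR) of the branch flow model [2], [3]. Gan, Li, Topcu and Low [1] gave four conditions under which SOCR is exact when voltages have no upper bounds. Further sufficient conditions appear in [4], [5]. For a uniform $r/x$ ratio, a convex program finds a power flow solution whenever one exists [6].

Each condition in [1] combines two of the four properties listed in the abstract. Two of the six possible pairs are missing. This paper asks what happens under those two pairs in the setting where [1] carries out its proof: a one-line network (a path) with fixed loads.

There is reason to expect this problem to be easy, whether or not SOCR is exact. It has no control variables, and the voltage at the far end determines every other quantity. Solving it amounts to finding the roots of one function of one real variable.

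Existing hardness results do not cover this setting. Bienstock and Verma [7] prove strong NP-hardness on meshed networks. The closest result is that of Lehmann, Grastien and Van Hentenryck [8], who reduce SUBSET SUM to feasibility on a star with fixed voltage magnitudes, dispatchable generators and angle limits. There, the separate branches of the star make independent choices. On/off loads [9] supply discrete choices directly. We are not aware of a hardness result for a path with fixed constant-power loads.

We prove the following for one-line networks with fixed loads.

- (1) Solvability of the power flow equations alone is NP-hard, even if $r/x$ is monotone and confined to an arbitrarily short interval. The solvable instances have a solution whose voltage phasors are all arbitrarily close to that of the substation.
- (2) Unless P = NP, the largest load multiple at which some solution exists cannot be approximated in polynomial time, even within an exponential factor.
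- (3) With voltage lower bounds, feasibility is NP-hard under each of the two missing pairs. Hence every combination of the four properties either guarantees that SOCR is exact or leaves an NP-hard problem.

All of these are weak NP-hardness results about exact feasibility. They are consistent with the approximation scheme for bounded treewidth in [10], which allows small constraint violations.

Multiple power flow solutions under reverse flow have been observed before [12], in contrast to the uniqueness result of [11] for practical parameters. We construct exponentially many solutions by a nested-interval argument familiar from symbolic dynamics, in the spirit of the anti-integrable limit [13]. Real root existence is known to be NP-hard for univariate polynomials given by arbitrary straight-line programs [14], but a feeder offers only one kind of step, which carries three real numbers. The main new device is an identity showing that a slight monotone variation of $r/x$ makes the reactive power drawn by a feeder record a prescribed weighted sum of its squared voltages.

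Section II states the problem. Section III gives the results and the reductions, and Section IV illustrates the mechanism. Three lemmas are proved in the appendix.

## II. THE ONE-LINE PROBLEM AND ITS CONVEX RELAXATION

### A. Notation

The buses are $0,\dots,N$, and bus 0 is the substation. Line $i$ joins bus $i$ to bus $i+1$ and has impedance $z_i=r_i+\mathrm jx_i$, with $r_i,x_i>0$. Bus $i\ge1$ has a fixed load $s_i=p_i+\mathrm jq_i$, where negative values mean generation.

Let $V_i$ be the voltage phasor at bus $i$ and $v_i=|V_i|^2$, with $v_0$ given. Let $S_i$ be the sending-end power on line $i$, and $\ell_i$ its squared current. All data are rational and written in binary.

### B. The Optimal Power Flow Problem

A *power flow solution* is a triple $(S,\ell,v)$, with all $v_i>0$, such that

$$S_i=z_i\ell_i+s_{i+1}+S_{i+1},\tag{1}$$

$$v_i=v_{i+1}+2\operatorname{Re}(\bar z_iS_i)-|z_i|^2\ell_i,\tag{2}$$

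$$\ell_i=|S_i|^2/v_i\tag{3}$$

for $i=0,\dots,N-1$, where $S_N:=0$. Given lower bounds $\underline v_i>0$, the problem studied in [1] is the following.

**OPF-line:**

$$\min\ \sum_{i=0}^{N-1}r_i\ell_i\qquad\text{s.t. (1)–(3) and }v_i\ge\underline v_i,\ i=1,\dots,N.$$

Consider one line of impedance $z$. Let $u$ and $G$ be its squared voltage and power at the sending end, and let $v$ and $H=G-z\ell$ be those at the receiving end. Equation (2) gives $u\ell-|G|^2=v\ell-|H|^2$. The equations of the line are therefore equivalent to

$$\ell=|H|^2/v,\qquad G=H+z\ell,\qquad uv=|W|^2,\quad\text{where }W:=v+\bar zH.\tag{4}$$

They imply

$$\bar zG=u-\overline W,\qquad u-v=\operatorname{Re}\big(\bar z(G+H)\big).\tag{5}$$

On line $i$ we have $W=V_{i+1}\overline{V_i}$, so $\arg W$ is the phase difference across the line. We call a solution *$\varepsilon$-flat* if $|V_i-V_0|\le\varepsilon|V_0|$ for all $i$.

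*Remark 1:* Starting from $v_N$, equations (1) and (4) determine all upstream quantities continuously, as long as the voltages stay positive. We call this the *sweep*.

*Remark 2:* For complex $\omega\ne0$, the map

$$(z,s,S,\ell)\mapsto(\omega z,\ s/\bar\omega,\ S/\bar\omega,\ \ell/|\omega|^2)$$

preserves (1)–(3), $v$ and $W$. Conjugating $z,s,S$ preserves (1)–(3), $v$ and flatness. Multiplying $v,s,S,\ell$ by one positive number also preserves (1)–(3).

*Remark 3:* Splitting a line into equal halves at an unloaded bus does not change (4). The squared voltage at the new bus is $(u+v+2\operatorname{Re}W)/4$, which must be positive.

### C. Second-Order-Cone Relaxation

SOCR-line is obtained by replacing (3) with $\ell_i\ge|S_i|^2/v_i$. It is *exact* if all its optimal points satisfy (3). Put $P_i^{\rm lin}=\sum_{k>i}p_k$ and $Q_i^{\rm lin}=\sum_{k>i}q_k$. The four properties are:

- (P) $P_i^{\rm lin}\ge0$ for all $i$.
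- (Q) $Q_i^{\rm lin}\ge0$ for all $i$.
- (U) $r_i/x_i$ is non-decreasing in $i$.
- (D) $r_i/x_i$ is non-increasing in $i$.

By [1, Lemma 1], SOCR-line is exact under each of the pairs (P,Q), (P,U), (Q,D) and (U,D). The missing pairs are (Q,U) and (P,D).

## III. HARDNESS OF OPF-LINE

An instance of PARTITION consists of positive integers $w_1,\dots,w_n$. It is a *yes-instance* if $\sum_ib_iw_i=0$ for some $b\in\{\pm1\}^n$. This problem is NP-complete [15]. In both theorems, $1/\varepsilon\ge2$ is an integer given in binary.

**Theorem 1:** Fix a rational $\rho>0$ and one of the properties (U), (D). From $w$ and $\varepsilon$ one can construct in polynomial time a one-line network with that property, with $N=4n+10$, $v_0=1$ and $|r_i/x_i-\rho|\le\varepsilon$ for all $i$, such that:

- (i) If $w$ is a yes-instance, there is an $\varepsilon$-flat power flow solution.
- (ii) Otherwise there is no power flow solution. This remains so when all loads are multiplied by any $t\ge\varepsilon$.

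Solvability of (1)–(3) is therefore NP-hard. It stays NP-hard if one adds any voltage or angle limits that $\varepsilon$-flat solutions satisfy. Exact uniformity of $r/x$ makes SOCR-line exact, but no degree of approximate uniformity removes the hardness.

**Corollary 1:** Let $t^*$ be the supremum of those $t>0$ for which a one-line network with loads $ts$ has a power flow solution. Unless P = NP, for no fixed $c$ can a polynomial-time algorithm approximate $t^*$ within a factor $2^{N^c}$.

*Proof:* In Theorem 1, $t^*\ge1$ in case (i) and $t^*\le\varepsilon$ in case (ii). Take $\varepsilon=2^{-\lceil2N^c\rceil-1}$. ■

Here $t^*$ takes all solution branches into account, including those not connected to the no-load solution.

**Theorem 2:** From $w$ and $\varepsilon$ one can construct in polynomial time an instance of OPF-line with $q=0$ and property (U), such that:

- (i) If $w$ is a yes-instance, there is an $\varepsilon$-flat feasible point.
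- (ii) Otherwise the instance is infeasible.

The same holds with $p=0$ and property (D).

The first class consists of feeders whose loads and generators have unity power factor and whose $r/x$ ratio grows away from the substation. Unlike Theorem 1, this theorem uses the voltage lower bounds, and its ratios are far from uniform.

**Corollary 2:** For every subset of the properties (P), (Q), (U), (D), either SOCR-line is exact on all instances with those properties, or feasibility of OPF-line is NP-hard on them.

*Proof:* A subset that meets both {P, D} and {Q, U} contains one of the four pairs in [1, Lemma 1]. Every other subset is contained in {P, D} or in {Q, U}, and Theorem 2 applies. ■

### A. The Chain

Both reductions attach the same chain of lines to the substation. Each also uses a small number $\alpha$, the reciprocal of an integer, specified in its proof. Let

$$B:=\sum_iw_i+1/\varepsilon+1/\alpha .$$

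We write $X=O(Y)$ for $|X|\le B^CY$, and $X\le O(Y)$ for $X\le B^CY$, where $C$ is an absolute constant.

Let $\lambda$ be the least power of 4 exceeding $B^{C_0}$. Only finitely many estimates occur below, each uniform in the indices. We can therefore fix the absolute constant $C_0$ so that every term $O(\lambda^{-1/4})$ that arises is smaller than $\varepsilon/100$ in modulus. Put

$$\delta:=\lambda^{-10},\qquad\sigma:=\lambda^{20}.$$

The chain has $m=2n+5$ *cells*, with the parameters in Table I.

**TABLE I. CELL PARAMETERS**

| Type | Index $k$ | $\kappa_k$ | $g_k$ | Weight $a_k$ |
|---|---|---|---|---|
| First pin | $1$ | $\lambda^4$ | $\lambda^4$ | $1$ |
| Other pins | $2,3,4$ and $5,7,\dots,m$ | $\lambda^3$ | $\lambda^3$ | $1$ |
| Switch $i$, $1\le i\le n$ | $2i+4$ | $1$ | $1+5\lambda^{-2}$ | $w_i$ |

Set $\gamma_m:=\delta$, and for $k<m$ define

$$c_k:=\sum_{l>k}a_l,\qquad\gamma_k':=\gamma_{k+1}+\delta c_k,\qquad\gamma_k:=\gamma_k'+\delta c_k .$$

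Cell $k$ consists of an entry bus with load $-\sigma-g_k$, a line of impedance $\kappa_k\sigma^{-2}(1+\mathrm j\gamma_k)$, and an exit bus with load $\sigma$. For $k<m$, *link* $k$ joins the exit of cell $k$ to the entry of cell $k+1$ and has impedance $1+\mathrm j\gamma_k'$.

All loads in the chain are real. Its ratios $x/r$ are positive, decreasing and $O(\delta)$. Each number has $O(\log B)$ bits.

Let $u_k$ and $u_k'$ be the squared voltages at the entry and exit of cell $k$. Let $H_k$ be the power entering the cell and $G_k$ the power leaving it, with $G_m=0$. Let $W_k$ be the quantity $W$ of link $k$. By (4),

$$H_k=G_k-g_k+(1+\mathrm j\gamma_k)L_k,\qquad L_k=\frac{\kappa_k|1+G_k/\sigma|^2}{u_k'},\tag{6}$$

where $L_k$ is the real loss in the cell.

A cell thus acts almost as a single bus that consumes $\kappa_k/u_k-g_k$. As long as the adjacent flows are moderate, a pin holds its voltage near 1. A switch between two pins has two possible voltages.

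A *state* of the chain is a solution of its equations with positive voltages, with $u_1$ and $H_1$ left free. In every state, $\operatorname{Im}H_1\ge0$ is the total reactive loss, and $\operatorname{Re}H_1+\sum_kg_k$ is the total real loss. Define

$$T:=\sum_k\gamma_kg_k,\qquad y:=\frac{\operatorname{Im}H_1-T}{\delta}.$$

Note that $\lambda^{-6}\le T=O(\lambda^{-6})$. The first lemma shows that $y$ records a weighted sum of the squared voltages.

**Lemma 1:** In every state with $\operatorname{Re}H_1\le1$:

- (a) The real parts of $G_k,H_k$ are $O(\lambda^4)$, their imaginary parts are $O(\lambda^{-6})$, and $u_k'=u_k+O(\lambda^{-16})$.
- (b) $u_k-u_{k+1}=\operatorname{Re}(G_k+H_{k+1})+O(\lambda^{-16})$ for $k<m$.
- (c) $y=\sum_ka_k(u_k-u_1)+O(|\operatorname{Re}H_1|+\lambda^{-16})$.

The next two lemmas show that the relevant states encode sign vectors, and that every sign vector occurs.

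**Lemma 2:** Suppose a state has $\operatorname{Re}H_1=O(\lambda^{-6})$, $u_1=O(1)$ and $y\le1$. Then $u_k=1+O(\lambda^{-3})$ at every pin, and there is $b\in\{\pm1\}^n$ with

$$u_{2i+4}=1+\frac{2b_i}{\lambda}+O(\lambda^{-2}),\qquad y=\frac2\lambda\sum_ib_iw_i+O(\lambda^{-2}).\tag{7}$$

If also $\operatorname{Re}W_k>0$ for $k=1,\dots,4$, then

$$\lambda^4(1/u_1-1)=\big(1+O(\lambda^{-4})\big)\operatorname{Re}H_1+O(\lambda^{-12}).\tag{8}$$

**Lemma 3:** Let $b\in\{\pm1\}^n$ and $0<\vartheta\le\lambda^{-6}$. There is a closed interval of values of $u_m'$ on which the sweep gives a continuous family of states, and on which $\operatorname{Re}H_1$ has range $[-\vartheta,\vartheta]$. In these states, all squared voltages are $1+O(\lambda^{-1})$, all phase differences are $O(\lambda^{-6})$, and (7)–(8) hold with the given $b$.

The sum $\sum_ib_iw_i$ is an integer. Hence, if (7) holds and $y=O(\lambda^{-3/2})$, then $w$ is a yes-instance. It remains to connect the chain to the substation in a way that enforces these two facts.

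### B. Proof of Theorem 1

Let $\alpha$ be the largest reciprocal of an integer with $\alpha<\rho$, $\rho\alpha\le1/2$ and $2\alpha(1+\rho^2)\le\varepsilon$. Join the substation to cell 1 by a line of impedance

$$z_0=Z(1+\mathrm j\alpha),\qquad Z:=\lambda^{23/2},$$

and add $-\mathrm jT$ to the load at the entry of cell 1. The receiving-end power on this line is $F=\operatorname{Re}H_1+\mathrm j\delta y$. By (4), a state extends to a power flow solution exactly when

$$v_0u_1=|u_1+\bar z_0F|^2.\tag{9}$$

Every impedance is a positive multiple of $1+\mathrm j\gamma$, where $0<\gamma\le\alpha$ and $\gamma$ decreases along the feeder. Remark 2 with $\omega=\rho+\mathrm j$ turns the ratios $r/x$ into $(\rho-\gamma)/(1+\rho\gamma)$, which gives (U). Conjugating first turns them into $(\rho+\gamma)/(1-\rho\gamma)$, which gives (D). In both cases all resistances and reactances are positive, and the ratios are within $\varepsilon$ of $\rho$. It therefore suffices to analyze the untransformed network.

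*Part (i).* Apply Lemma 3 with $\sum_ib_iw_i=0$ and $\vartheta=\lambda^{-1/4}/Z$. Along the family, $Z\delta y=O(\lambda^{-1/2})$, so

$$|u_1+\bar z_0F|^2/u_1=1+2Z\operatorname{Re}H_1+O(\lambda^{-1/2}).$$

This is below 1 where $\operatorname{Re}H_1=-\vartheta$ and above 1 where $\operatorname{Re}H_1=\vartheta$. Some state therefore satisfies (9) with $v_0=1$. Its phase difference on line 0 is $O(\lambda^{-1/4})$, so the solution is $\varepsilon$-flat.

*Part (ii).* By Remark 2, multiplying the loads by $t$ is equivalent to taking $v_0=1/t$. Suppose a solution exists for some $0<v_0\le1/\varepsilon$. We show that $w$ is a yes-instance. Equation (9) gives

$$Z(1+\alpha^2)F=-(1+\mathrm j\alpha)u_1+O(\sqrt{u_1}).\tag{10}$$

The real part of (10) gives $\operatorname{Re}H_1\le O(1/Z)\le1$, so Lemma 1 applies. Hence $\operatorname{Im}F=O(\lambda^{-6})$, and the imaginary part of (10) gives $u_1=O(\lambda^{11/2})$. Using (10) again,

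$$\operatorname{Re}H_1=O(\lambda^{-6}),\qquad y=O\big((1+u_1)\lambda^{-3/2}\big).\tag{11}$$

We improve the bound on $u_1$ twice. First, suppose $u_1>\lambda^5$. By Lemma 1(a) and (b), all squared voltages in the chain exceed $\lambda^5/2$. By (4) and (6), its total real loss is then $O(\lambda^3)$. But this loss equals $\operatorname{Re}H_1+\sum_kg_k\ge\lambda^4-1$, a contradiction. Thus $u_1\le\lambda^5$ and $y=O(\lambda^{7/2})$.

Second, losses are nonnegative, so for $1\le k<m$,

$$\operatorname{Re}G_k\ge\operatorname{Re}H_{k+1}\ge-\sum_{l\ge2}g_l\ge-O(\lambda^3).$$

Lemma 1(b) gives $u_k-u_1\le O(\lambda^3)$ for every $k$. Isolating the term $k=2$ in Lemma 1(c) now gives $u_1-u_2\le O(\lambda^{7/2})$. By Lemma 1(b), $\operatorname{Re}G_1\le O(\lambda^{7/2})$. Therefore

$$L_1=\lambda^4+\operatorname{Re}H_1-\operatorname{Re}G_1\ge\lambda^4/2,$$

and (6) gives $u_1'\le3$.

It follows that $u_1=O(1)$, and (11) gives $y=O(\lambda^{-3/2})$. Lemma 2 applies, and $w$ is a yes-instance. ■

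### C. Proof of Theorem 2

The reactive source $-\mathrm jT$ is no longer allowed. Instead, we use voltage lower bounds to constrain $y$ from both sides. Put

$$\alpha:=\varepsilon/10,\qquad\mu:=1+\alpha^2,\qquad v_0:=(\mu+\alpha)^2/\mu<5/4 .$$

Join the substation to bus 1 by a line of impedance $(\alpha/T)(\delta+\mathrm j)$, and give bus 1 the load $-\alpha T$. Join bus 1 to cell 1 by a *test line* of impedance $(\alpha/T)(1+\mathrm j\gamma_1)$. Split the test line and links $1,\dots,4$ as in Remark 3. Impose

$$v_1\ge\mu-\lambda^{-11/2},\qquad u_1\ge1-\lambda^{-31/2},\tag{12}$$

and the lower bound $9/10$ on the squared voltage at every other bus.

This instance has $q=0$ and property (U). Conjugating and then applying Remark 2 with $\omega=\mathrm j$ exchanges $r$ with $x$ and $p$ with $q$. That gives an equivalent instance with $p=0$ and property (D), so we treat only the first.

Let $h:=H_1/T$, and let $Tf$ be the receiving-end power on line 0. The equations of the two new lines are

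$$v_1u_1=|W_*|^2,\qquad W_*:=u_1+\alpha(1-\mathrm j\gamma_1)h,\tag{13}$$

$$f=h+\alpha(1+\mathrm j\gamma_1)|h|^2/u_1-\alpha,\tag{14}$$

$$v_0v_1=|v_1+\alpha(\delta-\mathrm j)f|^2.\tag{15}$$

Also,

$$y=(T/\delta)(\operatorname{Im}h-1),\qquad\lambda^4\le T/\delta=O(\lambda^4).\tag{16}$$

*Part (i).* Apply Lemma 3 with $\sum_ib_iw_i=0$ and $\vartheta=T\lambda^{-23/4}$. Then $\xi:=\operatorname{Re}h$ has range $[-\lambda^{-23/4},\lambda^{-23/4}]$. By (7), (8) and (16),

$$\operatorname{Im}h=1+O(\lambda^{-6}),\qquad u_1=1+O(\lambda^{-63/4}).$$

Define $v_1$ and $f$ by (13) and (14). Then

$$v_1=\mu+2\alpha\xi+O(\lambda^{-6}),\qquad f=\xi+\mathrm j+O(\lambda^{-6}).$$

All lower bounds, including (12), hold along the whole family. Moreover,

$$|v_1+\alpha(\delta-\mathrm j)f|^2/v_1=v_0+2\alpha(1-\alpha^2/\mu^2)\xi+O(\lambda^{-6}).$$

This takes values on both sides of $v_0$, so some state satisfies (15).

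In the resulting solution, the voltage magnitudes lie between $1-O(\lambda^{-1})$ and $1+2\alpha$. The absolute phase differences sum to at most $\alpha+O(\lambda^{-5})$. The solution is therefore $\varepsilon$-flat.

*Part (ii).* Take any feasible point. We first bound $y$ from above. By (14), $\operatorname{Im}f\ge\operatorname{Im}h\ge0$. By (15), $\alpha|f|\le v_1+\sqrt{v_0v_1}$. Taking the real part inside the modulus in (15) gives

$$\sqrt{v_0v_1}\ge v_1+\alpha\operatorname{Im}h-\delta\big(v_1+\sqrt{v_0v_1}\big).$$

Hence $v_1\le2$, $f=O(1)$, and

$$\alpha\operatorname{Im}h\le\sqrt{v_0v_1}-v_1+O(\delta).$$

The function $v\mapsto\sqrt{v_0v}-v$ equals $\alpha$ at $v=\mu$, and its derivative lies in $[-1,0]$ for $v\ge1$. The first bound in (12) thus gives $\operatorname{Im}h\le1+O(\lambda^{-11/2})$. By (16), $y\le O(\lambda^{-3/2})$.

Computing the current of the test line at its two ends gives

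$$|h|^2/u_1=|f+\alpha|^2/v_1=O(1).$$

Then $h=O(1)$ by (14), and $u_1=O(1)$ by (5). So $H_1=O(\lambda^{-6})$, Lemma 2 applies, and (7) holds.

We now bound $y$ from below. By Remark 3, the lower bounds at the five midpoints force $\operatorname{Re}W_*>0$ and $\operatorname{Re}W_k>0$ for $k\le4$. Thus (8) holds. It gives $u_1=1+O(\lambda^{-10})$. Together with the second bound in (12), it also gives $\operatorname{Re}H_1\le O(\lambda^{-23/2})$, so $\operatorname{Re}h\le O(\lambda^{-11/2})$. Consequently

$$W_*=1+\alpha h+O(\lambda^{-10}),\qquad0<\operatorname{Re}W_*\le1+O(\lambda^{-11/2}).$$

On the other hand, (12) and (13) give $|W_*|^2\ge1+\alpha^2-O(\lambda^{-11/2})$. Since $\operatorname{Im}h\ge0$, it follows that $\operatorname{Im}h\ge1-O(\lambda^{-11/2})$.

By (16), $y\ge-O(\lambda^{-3/2})$. Hence $y=O(\lambda^{-3/2})$, and (7) shows that $w$ is a yes-instance. ■

## IV. CASE STUDY

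This section illustrates the mechanism and is not part of the proofs. Take $w=(1,2,3)$ and $\lambda=100$. Idealize the chain by fixing every pin at voltage 1 and dropping the error terms due to $\delta$ and $1/\sigma$.

A switch with voltage magnitude $X$ then receives real power $2X(1-X)$ from its two links. Its balance equation is

$$2X(1-X)=X^{-2}-1.0005 .$$

The two positive roots have $X^2\approx1.02018$ and $X^2\approx0.98018$. Both are within about 1% of nominal in magnitude. Table II lists the resulting values of $y=\sum_iw_i(u_{2i+4}-1)$.

**TABLE II. REACTIVE POWER SIGNAL FOR $w=(1,2,3)$**

| Signs $b$ | $\sum_ib_iw_i$ | $y$ |
|---|---|---|
| $(+,+,+)$ | $6$ | $0.121$ |
| $(-,+,+)$ | $4$ | $0.081$ |
| $(+,-,+)$ | $2$ | $0.041$ |
| $(+,+,-)$ and $(-,-,+)$ | $0$ | $0.001$ |
| $(-,+,-)$ | $-2$ | $-0.039$ |
| $(+,-,-)$ | $-4$ | $-0.079$ |
| $(-,-,-)$ | $-6$ | $-0.119$ |

A first line that can carry a reactive mismatch of only about $0.01\,\delta$ admits just the two balanced sign vectors. If $r/x$ were uniform, reactive loss would be a fixed multiple of real loss. All states drawing the same real power would then draw the same reactive power, and the signal would disappear.

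## V. CONCLUSION

For one-line networks with fixed loads and voltage lower bounds, the list of pairs in [1] is complete. Any combination of its four properties that contains none of the listed pairs leaves an NP-hard feasibility problem. When both kinds of reverse flow are allowed, solvability of the power flow equations is itself NP-hard, even for monotone and almost uniform $r/x$.

These are worst-case results. The instances have extreme parameter ranges, and we make no claim that their flat solutions are dynamically stable. We leave open whether the problems are strongly NP-hard, whether they remain hard with a bounded number of changes in $r/x$, and whether Theorem 2 holds without voltage lower bounds.

## APPENDIX

We use the function

$$D(X):=2X(X-1)+X^{-2}-1=(X-1)^2\big(2+2X^{-1}+X^{-2}\big),\qquad X>0 .$$

It satisfies $D(X)\ge2(X-1)^2$. For $X=1+O(\lambda^{-1})$ it satisfies $D(X)=5(X-1)^2+O(\lambda^{-3})$.

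*Proof of Lemma 1:* The total real loss is at most $1+\sum_kg_k=O(\lambda^4)$. The total reactive loss is therefore $O(\delta\lambda^4)=O(\lambda^{-6})$. Each $G_k$ or $H_k$ equals the downstream losses minus the downstream $g_l$, which gives the bounds on the flows.

The line in cell $k$ has impedance $O(\lambda^4\sigma^{-2})$ and end flows $O(\sigma)$. By (5), $u_k-u_k'=O(\lambda^4/\sigma)=O(\lambda^{-16})$. This proves (a).

On link $k$, (5) reads

$$u_k'-u_{k+1}=\operatorname{Re}(G_k+H_{k+1})+\gamma_k'\operatorname{Im}(G_k+H_{k+1}),$$

and (b) follows from (a).

For (c), write each reactive loss as $x/r$ times the real loss, and sum by parts:

$$\begin{aligned}\operatorname{Im}H_1&=\sum_{k\le m}\gamma_k\big(g_k+\operatorname{Re}(H_k-G_k)\big)+\sum_{k<m}\gamma_k'\operatorname{Re}(G_k-H_{k+1})\\&=T+\gamma_1\operatorname{Re}H_1-\delta\sum_{k<m}c_k\operatorname{Re}(G_k+H_{k+1}).\end{aligned}$$

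Now use (b), the bound $\gamma_1=O(\delta)$, and the identity $\sum_{k<m}c_k(u_{k+1}-u_k)=\sum_la_l(u_l-u_1)$. ■

*Proof of Lemma 2:* Lemma 1(c) gives $\sum_ka_ku_k\le O(1)$. Since $a_k\ge1$ and $u_k>0$, every $u_k$ is $O(1)$. Applying (4) and (5) to the links shows that all $G_k$ and $H_k$ are $O(1)$.

By (6), $L_k=\kappa_k+O(1)$, and hence $1/u_k'$ and $1/u_k$ are $O(1)$. By (6) and Lemma 1(a),

$$\kappa_k/u_k-g_k=\operatorname{Re}(H_k-G_k)+O(\lambda^{-12}).\tag{17}$$

The right side is $O(1)$, so $u_k=1+O(\lambda^{-3})$ at every pin.

Put $X_k:=\sqrt{u_k}$. We have $\operatorname{Im}W_k=O(\lambda^{-6})$ and $|W_k|^2=u_k'u_{k+1}$. Hence

$$\operatorname{Re}W_k=e_kX_kX_{k+1}+O(\lambda^{-12})$$

for some $e_k\in\{\pm1\}$. By (4) and (5),

$$\begin{aligned}\operatorname{Re}G_k&=X_k^2-e_kX_kX_{k+1}+O(\lambda^{-12}),\\\operatorname{Re}H_{k+1}&=e_kX_kX_{k+1}-X_{k+1}^2+O(\lambda^{-12}).\end{aligned}\tag{18}$$

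Both neighbors of a switch $k$ are pins. Substituting (18) into (17) gives

$$D(X_k)+(2-e_{k-1}-e_k)X_k=5\lambda^{-2}+O(\lambda^{-3}).$$

Both terms on the left are nonnegative. The first forces $X_k=1+O(\lambda^{-1})$, and the second then forces $e_{k-1}=e_k=1$. Therefore $(X_k-1)^2=\lambda^{-2}+O(\lambda^{-3})$, that is, $X_k=1\pm\lambda^{-1}+O(\lambda^{-2})$. With Lemma 1(c), this proves (7).

For (8), we have $e_1=\dots=e_4=1$. Put $d_k:=|u_k-1|$. Equations (17) and (18) give

$$d_k=O\big(\lambda^{-3}(d_{k-1}+d_k+d_{k+1})+\lambda^{-15}\big),\qquad k=2,3,4,$$

and

$$\lambda^4(1/u_1-1)=\operatorname{Re}H_1+O(d_1+d_2+\lambda^{-12}).\tag{19}$$

Start from $d_1,\dots,d_5=O(\lambda^{-3})$ and $\operatorname{Re}H_1=O(\lambda^{-6})$. We obtain in turn $d_1,\dots,d_4=O(\lambda^{-6})$, then $d_1,d_2,d_3=O(\lambda^{-9})$, and then $d_2=O(\lambda^{-12})$. Now (19) gives $d_1=O(\lambda^{-4}|\operatorname{Re}H_1|+\lambda^{-16})$. Substituting the last two bounds into (19) proves (8). ■

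*Proof of Lemma 3:* Run the sweep from $u_m'$. Put $Y_{m+1}=Y_m:=\sqrt{u_m'}$, and

$$Y_k:=\operatorname{Re}W_k/\sqrt{u_{k+1}},\qquad k<m .$$

For $k<m$, the number $Y_k$ is defined as soon as the sweep has passed cell $k+1$. For a pin, let $J_k:=[1-1/\kappa_k,\,1+1/\kappa_k]$. For switch $i$, let $J_{2i+4}$ be the closed interval with endpoints $1+b_i/(2\lambda)$ and $1+2b_i/\lambda$.

*Step 1: estimates along the sweep.* Suppose $Y_l\in J_l$ for $k\le l\le m$. We show by downward induction that $0.9\le u_l'\le1.1$ and $|G_l|\le3$ for these $l$. This is clear for $l=m$.

If it holds for the indices $l,\dots,m$, then each line from cell $l$ onward has real loss at most $2\lambda^4$. As in Lemma 1(a),

$$\operatorname{Re}H_l=O(\lambda^4),\qquad\operatorname{Im}H_l=O(\lambda^{-6}),\qquad u_l=u_l'+O(\lambda^{-16}),$$

with constants independent of $l$. For $l>k$ it follows that $\operatorname{Im}W_{l-1}=O(\lambda^{-6})$ and

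$$u_{l-1}'=|W_{l-1}|^2/u_l=Y_{l-1}^2+O(\lambda^{-12}).$$

By (5), $|G_{l-1}|\le u_{l-1}'+|W_{l-1}|\le3$. This completes the induction.

Substituting these estimates into (4)–(6) gives

$$\operatorname{Re}H_k=Y_k(Y_k-Y_{k+1})+\kappa_k/Y_k^2-g_k+O(\lambda^{-8}),\tag{20}$$

$$Y_{k-1}=Y_k+\operatorname{Re}H_k/Y_k+O(\lambda^{-8})\qquad(k>1).\tag{21}$$

*Step 2: nested intervals.* If the range of a continuous real function on a closed interval contains a closed interval $J$, then some closed subinterval is mapped exactly onto $J$. We use this to construct intervals $I_m\supseteq\dots\supseteq I_1$ of values of $u_m'$ such that $Y_k$ maps $I_k$ onto $J_k$.

Take $I_m:=\{Y^2:Y\in J_m\}$. Suppose $I_k$ has been constructed, with $k>1$. By Step 1, $Y_{k-1}$ is continuous on $I_k$, and (20)–(21) hold there.

If cell $k$ is a pin, then at $Y_k=1\mp1/\kappa_k$ we have

$$\operatorname{Re}H_k=\pm2+O(\lambda^{-1}),\qquad Y_{k-1}=1\pm2+O(\lambda^{-1}).$$

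So the range of $Y_{k-1}$ contains $J_{k-1}$.

If cell $k$ is a switch, then $Y_{k+1}=1+O(\lambda^{-3})$ and

$$Y_{k-1}-1=\frac{D(Y_k)-5\lambda^{-2}}{Y_k}+O(\lambda^{-3}).$$

At the two endpoints of $J_k$, this equals $-\tfrac{15}{4}\lambda^{-2}+O(\lambda^{-3})$ and $15\lambda^{-2}+O(\lambda^{-3})$. So the range of $Y_{k-1}$ contains $J_{k-1}=[1-\lambda^{-3},1+\lambda^{-3}]$. In both cases $I_{k-1}$ exists.

*Step 3: the final interval.* On $I_1$, (20) shows that $\operatorname{Re}H_1$ takes values $\pm2+O(\lambda^{-1})$. Choose a closed subinterval that it maps onto $[-\vartheta,\vartheta]$.

By Step 1, all squared voltages are $1+O(\lambda^{-1})$ there. Each link has $\operatorname{Re}W_k=1+O(\lambda^{-1})$ and $\operatorname{Im}W_k=O(\lambda^{-6})$. The line in cell $k$ has $W=u_k'+O(\lambda^{-16})$. This gives the bound on the phase differences.

Lemma 1(c) gives $y=O(\lambda^{-1})$, so both parts of Lemma 2 apply. Since $Y_{2i+4}\in J_{2i+4}$, the signs in (7) are the prescribed ones. ■
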